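\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Limits of estimation in distributional regression\\ under informative censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kremling and Dikta suggest handling informative censoring in parametric distributional regression by modeling the conditional probability $m$ that an observation is uncensored. We study what any estimator can achieve in this way. We take $m$ to be known and positive, with $1/m$ integrable, and leave the dependence between lifetime and censoring otherwise arbitrary. For Lipschitz families of positive densities on a compact parameter set, we characterize when uniformly consistent estimation is possible and find the minimax rate up to a logarithmic factor in the sample size. For families differentiable in quadratic mean, the information is at most that of a study which ends as soon as censoring becomes possible. Hence no estimator is locally uniformly $\sqrt n$-consistent if $m<1$. For Weibull regression with logistic $m$, we obtain exact rates for the regression coefficients in two regimes. In the simulation design of Kremling and Dikta, they are $n^{-3/13}$ for shape $0.7$ and $\exp(-\sqrt{2\log n})$ for shapes $1$ and $1.5$.
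\end{abstract}

\section{Introduction}

In time-to-event regression, a lifetime $Y>0$ is to be explained by covariates $X\in\R^p$, but follow-up may end at an earlier time $C>0$. The data are i.i.d.\ copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\ind{Y\le C}$. Let $X$ have a fixed distribution $H$. Given $X=x$, let $Y$ have a positive Lebesgue density $f_\vt(\cdot\mid x)$ on $(0,\infty)$, with distribution function $F_\vt$, survival function $S_\vt$ and parameter $\vt\in\Theta\subseteq\R^q$. The maximum likelihood estimator (MLE) maximizes
\begin{equation}\label{eq:lik}
\sum_{i=1}^n \delta_i\log f_\vt(Z_i\mid X_i)+(1-\delta_i)\log S_\vt(Z_i\mid X_i).
\end{equation}
Kremling and Dikta (2025) give regularity conditions under which it is strongly consistent and asymptotically normal when $C$ and $Y$ are independent given $X$. For informative censoring they suggest, following Dikta (1998), a parametric model for
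\begin{equation}\label{eq:m}
m(x,z)=\PP(\delta=1\mid X=x,Z=z),
\end{equation}
with $m(X_i,Z_i)$ taking the place of $\delta_i$ in \eqref{eq:lik}. They leave open whether their results extend to this setting.

We show how far they can extend, for this estimator or any other. We treat $m$ as known, so our lower bounds also hold in every parametric model containing it. Let $\cP_\vt$ be the set of all laws of $(X,Z,\delta)$ that arise from $f_\vt$ and some censoring variable satisfying \eqref{eq:m}. Write $\nu$ for the product of $H$ and Lebesgue measure, and $w=(1-m)/m$ for the odds of censoring. Throughout, we assume
\begin{equation}\label{eq:A}
m>0\qquad\text{and}\qquad\int f_\vt/m\,d\nu<\infty\quad\text{for all }\vt\in\Theta .
\end{equation}
Estimators may be randomized.

Our results rest on one comparison. For any two parameters there is an explicit time $\tau(x)$ such that informative censoring can make them at least as hard to distinguish as ending the study at $\tau(X)$. This yields a criterion for consistent estimation and an information bound. In Weibull regression it gives sharp rates, which are attained by the ordinary MLE after most of the data have been discarded.

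Three lines of work are related to ours. The first leaves the dependence unrestricted. Tsiatis (1975) showed that the law of $Y$ is then not identified nonparametrically, and the laws compatible with the data were described by Peterson (1976), Crowder (1991) and Bedford and Meilijson (1997). Khan and Tamer (2009) and Willems et al.\ (2025) use bounds of this kind for inference on regression parameters. The second line restores identification by restricting the copula of $Y$ and $C$, as in Czado and Van Keilegom (2023) and Tedesco (2026). Closest to our model are Schwarz et al.\ (2013), who combine a constant $m$ with a parametric copula. The third line concerns parameters identified near time zero (Heckman and Honor\'e, 1989) or at extreme covariate values (Andrews and Schafgans, 1998). Both mechanisms appear below, and our polynomial rate has the form that Hall and Welsh (1984) found for tail indices. We are not aware of earlier information bounds or minimax rates for the model $\{\cP_\vt\}$.

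Sections \ref{sec:cons} and \ref{sec:norm} treat consistency and asymptotic normality for general families. Section \ref{sec:weib} gives the Weibull rates, and Section \ref{sec:ex} applies them to the simulation design of Kremling and Dikta (2025). All proofs are in the appendix.

\section{Consistency}\label{sec:cons}

We first describe the sets $\cP_\vt$ and then compute the Hellinger distance between two of them. The main tool is the theory of Huber and Strassen (1973), which Kaido and Zhang (2019) applied to incomplete econometric models.

Let $\cD_\vt$ be the set of conditional densities $h(z\mid x)$ such that, for $H$-a.e.\ $x$,
\begin{equation}\label{eq:D}
h\le f_\vt/m\ \text{ a.e.}\qquad\text{and}\qquad\int_t^\infty h(z\mid x)\,dz\le S_\vt(t\mid x)\ \text{ for all }t.
\end{equation}
Let $P_h$ be the law under which $(X,Z)$ has $\nu$-density $h$ and $\delta$ satisfies \eqref{eq:m}. The first lemma adapts the characterization of Bedford and Meilijson (1997) to our setting.

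\begin{lemma}\label{lem:laws}
The set $\cP_\vt$ is contained in $\{P_h:h\in\cD_\vt\}$ and is dense in it for the total variation distance. It contains $P_h$ whenever $h\in\cD_\vt$ and the second inequality in \eqref{eq:D} is strict at every finite $t$ with $\int_0^t(1-m)h\,dz>0$.
\end{lemma}

When comparing $\vt_1$ and $\vt_2$, we write $f_j,F_j,S_j,\cD_j$ for the objects belonging to $\vt_j$.

\begin{definition}[Extended Hellinger distance]
For $\lambda>0$ and $t\in[0,\infty]$, let
\[
B(\lambda,t\mid x)=\int_0^t\frac{\min\{f_1(y\mid x),\lambda f_2(y\mid x)\}}{m(x,y)}\,dy+\min\{S_1(t\mid x),\lambda S_2(t\mid x)\}.
\]
The extended (squared) Hellinger distance is
\[
d_m(\vt_1,\vt_2)=1-\frac14\int\!\!\int_0^\infty\min_{0\le t\le\infty}B(\lambda,t\mid x)\,\lambda^{-3/2}\,d\lambda\,H(dx).
\]
The \emph{horizon} of the pair is $\tau(x)=\sup\{t>0:B(1,t\mid x)<1\}$, where $\sup\emptyset=0$.
\end{definition}

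For comparison, if every lifetime is censored at a time $t(X)\in[0,\infty]$, the squared Hellinger distance between the two observed laws is
\[
d^{\,t}(\vt_1,\vt_2)=\int\Big[1-\int_0^{t(x)}\sqrt{f_1f_2}\,dy-\sqrt{S_1S_2}\,(t(x)\mid x)\Big]H(dx).
\]
For $m\equiv1$, $d_m$ reduces to the uncensored distance $d^{\,\infty}$.

\begin{lemma}\label{lem:dist}
For $\vt_1,\vt_2\in\Theta$,
\begin{enumerate}[(i)]
\item $d_m(\vt_1,\vt_2)=\min\big\{1-\int\sqrt{h_1h_2}\,d\nu:\ h_1\in\cD_1,\ h_2\in\cD_2\big\}$,
\item $d_m(\vt_1,\vt_2)\le d^{\,\tau}(\vt_1,\vt_2)$,
\item $d_m(\vt_1,\vt_2)=0$ if and only if $\tau(X)=0$ almost surely.
\end{enumerate}
\end{lemma}

Part (ii) is the comparison announced in the introduction. The next lemma turns $d_m$ into bounds on error probabilities.

\begin{lemma}\label{lem:test}
Let $d=d_m(\vt_1,\vt_2)$.
\begin{enumerate}[(i)]
\item Every estimator $T_n$ of a vector-valued function $g(\vt)$ satisfies
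\[
\max_{j=1,2}\ \sup_{P\in\cP_{\vt_j}}P^n\Big(|T_n-g(\vt_j)|\ge\tfrac12|g(\vt_1)-g(\vt_2)|\Big)\ge\tfrac12\big(1-\sqrt{2nd}\,\big).
\]
\item There is a test between $\vt_1$ and $\vt_2$ whose error probability is at most $e^{-nd}$ under $P_h^n$ for all $h\in\cD_j$, $j=1,2$.
\end{enumerate}
\end{lemma}

We can now settle the question of consistency. In the manner of Donoho and Liu (1991), put
\[
\omega(\eps)=\sup\{|\vt_1-\vt_2|:\ \vt_1,\vt_2\in\Theta,\ d_m(\vt_1,\vt_2)\le\eps\}.
\]

\begin{theorem}\label{thm:cons}
Let $\Theta$ be compact and let $\int|f_\vt-f_{\vt'}|/m\,d\nu\le L|\vt-\vt'|$ for all $\vt,\vt'\in\Theta$.
\begin{enumerate}[(i)]
\item Every estimator satisfies
\[
\sup_{\vt\in\Theta}\sup_{P\in\cP_\vt}P^n\Big(|T_n-\vt|\ge\tfrac13\,\omega\big(\tfrac1{8n}\big)\Big)\ge\tfrac14 .
\]
\item There is an estimator with
\[
\sup_{\vt\in\Theta}\sup_{P\in\cP_\vt}P^n\Big(|T_n-\vt|>\omega\big(\tfrac{(3q+2)\log n}{n}\big)+n^{-3}\Big)=O(n^{-2}).
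\]
\item A uniformly consistent estimator exists if and only if, for all $\vt_1\ne\vt_2$,
\begin{equation}\label{eq:id}
H\Big\{x:\ \int_0^t\frac{\min(f_1,f_2)}{m}\,dy<\max(F_1,F_2)(t\mid x)\ \text{ for some }t\Big\}>0 .
\end{equation}
In that case the estimator in (ii) is also strongly consistent.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:id} replaces the identifiability condition of Kremling and Dikta (2025, Lemma 3). The two densities must now differ by more than the censoring accumulated up to some time can conceal. The estimator in (ii) is built from tests, following Le Cam (1973) and Birg\'e (1983), and is not meant for computation. Note that substituting $m(X_i,Z_i)$ for $\delta_i$ leaves the expectation of \eqref{eq:lik} unchanged, so this substitution does not correct the limiting criterion of the MLE.

\section{Asymptotic normality}\label{sec:norm}

We next ask when the parametric rate survives. The answer depends on $m$ only through the guaranteed follow-up time
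\[
t_0(x)=\sup\{t\ge0:\ m(x,z)=1\text{ for a.e. }z\le t\}.
\]
Let $\vt_0$ be an interior point of $\Theta$ at which the family is differentiable in quadratic mean with score $\dot\ell$, that is,
\[
\int\Big(\sqrt{f_{\vt_0+u}}-\sqrt{f_{\vt_0}}-\tfrac12u^T\dot\ell\sqrt{f_{\vt_0}}\Big)^2d\nu=o(|u|^2).
\]
For a function $t(x)\in[0,\infty]$, put $e(X)=\E[\ind{Y\le t(X)}\dot\ell\mid X]$ and
\[
\Sigma_t=\E\big[\ind{Y\le t(X)}\dot\ell\dot\ell^T\big]+\E\big[S_{\vt_0}(t(X)\mid X)^{-1}e(X)e(X)^T\big],
\]
where the second integrand is zero if $t(X)=\infty$. This is the matrix $\Sigma$ of Kremling and Dikta (2025, Theorem 5) for the censoring time $C=t(X)$.

\begin{theorem}\label{thm:norm}
Under the differentiability assumption above, the following holds.
\begin{enumerate}[(i)]
\item Suppose that $\sqrt n(T_n-\vt_n)\Rightarrow\N_q(0,V)$ under $P_n^n$ whenever $\vt_n=\vt_0+u/\sqrt n$, $u\in\R^q$, and $P_n\in\cP_{\vt_n}$. Then $\Sigma_{t_0}$ is nonsingular and $V-\Sigma_{t_0}^{-1}$ is positive semi-definite.
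\item If $\Sigma_{t_0}$ is singular, then for every estimator and every $M>0$,
\[
\liminf_{n\to\infty}\ \sup_{|\vt-\vt_0|\le2M/\sqrt n}\ \sup_{P\in\cP_\vt}P^n\big(\sqrt n\,|T_n-\vt|\ge M\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

If $m<1$ everywhere, as in every logistic or probit model, then $t_0=0$ and $\Sigma_{t_0}=0$. No estimator is then locally uniformly $\sqrt n$-consistent, however small the censoring rate is.

\begin{remark}
The bound in (i) is sharp. By \emph{cutting} the data at $t$ we mean passing to $(X,\min(Z,t),\delta\ind{Z\le t})$. Almost surely nobody is censored up to time $t_0(X)$. Cutting there produces $(X,\min(Y,t_0(X)),\ind{Y\le t_0(X)})$, which is a case of conditionally independent censoring. If the assumptions of Kremling and Dikta (2025, Theorem 5) hold for it, the MLE from the cut data has asymptotic covariance $\Sigma_{t_0}^{-1}$. By their Corollary 10 and Le Cam's third lemma, it satisfies the hypothesis of (i). Everything recorded after $t_0(X)$ is therefore useless to first order.
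\end{remark}

\section{Rates in Weibull regression}\label{sec:weib}

In this section we determine what replaces $\sqrt n$ in the model
\begin{equation}\label{eq:weib}
S_\vt(y\mid x)=\exp\big(-y^ke^{a_0+a^Tx}\big),\qquad w(x,z)=z^be^{\eta_0+\eta^Tx},\qquad\vt=(a_0,a,k).
\end{equation}
Thus $m$ is a logistic regression on $x$ and $\log z$. We assume that $\Theta$ is compact with $k>0$ and $k+b>0$ on $\Theta$, that $X$ has a nonsingular covariance matrix, and that $\E e^{s|X|}<\infty$ for all $s$. Then \eqref{eq:A} holds.

We call $r_n(\vt)$ the \emph{optimal rate} for $g(\vt)$ if both of the following hold.
\begin{itemize}
\item[(U)] Some estimator satisfies
$\lim_{M\to\infty}\limsup_n\sup_{\vt\in\Theta}\sup_{P\in\cP_\vt}P^n(|T_n-g(\vt)|>Mr_n(\vt))=0$.
\item[(L)] For each interior point of $\Theta$ there is $c>0$ such that, for every neighborhood $V\subseteq\Theta$ of that point, all large $n$ and every estimator,
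$\sup_{\vt\in V}\sup_{P\in\cP_\vt}P^n(|T_n-g(\vt)|\ge c\,r_n(\vt))\ge1/4$.
\end{itemize}

The upper bounds come from a bias and variance estimate for the MLE from cut data.

\begin{lemma}\label{lem:cut}
Consider $N$ i.i.d.\ observations with a fixed covariate law as above, cumulative hazard $\mu(y/T)^ke^{a^Tx}$ and censoring odds $\eps(z/T)^be^{\eta^Tx}$. Let $N,\mu,T,\eps,a,k$ and the censoring mechanism depend on $n$. Assume that $(a,k)$ stays in a compact set on which $k>0$ and $k+b>0$, that $\mu$ is bounded, $\eps\to0$ and $N\mu\to\infty$. Then the unrestricted Weibull MLE from the data cut at $T$ exists with probability tending to one, and
\[
|\hat a-a|+|\hat k-k|+|\log(\hat\mu/\mu)|=O_\PP\big(\eps+(N\mu)^{-1/2}\big).
\]
\end{lemma}

\begin{theorem}\label{thm:weib}
Consider model \eqref{eq:weib} under the assumptions above.
\begin{enumerate}[(i)]
\item Let $b>0$ and $r_n=n^{-b/(2b+k)}$. The optimal rate is $r_n$ for each of $a_1,\dots,a_p$ and for $k$, and it is $r_n\log n$ for $a_0$.
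\item Let $b\le0$ and let $X$ be bounded. Then $\cP_\vt\cap\cP_{\vt'}\ne\emptyset$ whenever $\vt'$ is close enough to $\vt$ and has the same shape $k$. In particular, no regression coefficient is identifiable at an interior point of $\Theta$.
\item Let $b\le0$. Let the first covariate $X^{(1)}$ be standard normal and independent of the others, which are bounded. Assume that $\sigma=ba_1/k-\eta_1$ is positive on $\Theta$, and let $r_n=\exp(-\sigma\sqrt{2\log n})$. The optimal rate is $r_n$ for each of $a_1,\dots,a_p$, and it is $r_n\sqrt{\log n}$ for $a_0$. The shape $k$ satisfies (U) with rate $r_n$.
\end{enumerate}
\end{theorem}

In (i), the optimal estimator is the MLE from the data cut at a time tending to zero. In (iii), it uses only subjects whose first covariate is close to $\sqrt{2\log n}$. We claim no lower bound for $k$ in (iii).

\section{Example}\label{sec:ex}

The simulation study of Kremling and Dikta (2025) has a standard normal and a Bernoulli$(0.5)$ covariate, which we take to be independent. The lifetime is Weibull with shape $k$ and mean $e^{\beta^Tx}$. The censoring time is exponential with mean $\alpha e^{\gamma^Tx}$, where $\beta=(1,2)$ and $\gamma=(2,2)$. We keep the function $m$ generated by this design, reveal it to the statistician, and drop conditional independence.

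\begin{corollary}\label{cor:sim}
Let $\alpha>0$, and let $(\beta,k)$ range over a sufficiently small compact neighborhood of the design value. At the design value, the optimal rate for the vector $(\beta,k)$ equals
\[
n^{-3/13}\quad\text{for }k=0.7,\qquad\qquad\exp\big(-\sqrt{2\log n}\,\big)\quad\text{for }k\in\{1,\,1.5\}.
\]
If the normal covariate is truncated to a bounded interval and $k\in\{1,1.5\}$, then $\beta$ is not identifiable.
\end{corollary}

For two of the three shapes in that study, no estimator thus attains a polynomial rate uniformly over the censoring mechanisms compatible with $m$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Rev. Econ. Stud.} 65, 497--517.

Bedford, T. and Meilijson, I. (1997). A characterization of marginal distributions of (possibly dependent) lifetime variables which right censor each other. \emph{Ann. Statist.} 25, 1622--1645.

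Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.

Crowder, M. (1991). On the identifiability crisis in competing risks analysis. \emph{Scand. J. Statist.} 18, 223--233.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.

Dikta, G. (1998). On semiparametric random censorship models. \emph{J. Statist. Plann. Inference} 66, 253--279.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263. Correction: 2, 223--224.

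Kaido, H. and Zhang, Y. (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.

Khan, S. and Tamer, E. (2009). Inference on endogenously censored regression models using conditional moment inequalities. \emph{J. Econometrics} 152, 104--119.

Kremling, G. and Dikta, G. (2025). Asymptotic properties of the MLE in distributional regression under random censoring. arXiv:2503.14311.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory} 52, 4394--4412.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proc. Natl. Acad. Sci. USA} 73, 11--13.

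Schwarz, M., Jongbloed, G. and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. arXiv:1301.2212.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

\endgroup

\appendix
\section*{Appendix}

Below, $c$ and $K$ are positive constants that may change from line to line. We often suppress the argument $x$. We write $B^\circ$ for the function $B$ with $m\equiv1$. It is nonincreasing in $t$, it satisfies $B^\circ(\lambda,0)=\min(1,\lambda)$, and
\begin{equation}\label{eq:split}
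B(1,t)=B^\circ(1,t)+\int_0^tw\min(f_1,f_2)\,dy .
\end{equation}
We also use the elementary identity
\begin{equation}\label{eq:sqrt}
\sqrt{rs}=\frac14\int_0^\infty\min(r,\lambda s)\,\lambda^{-3/2}d\lambda,\qquad r,s\ge0,
\end{equation}
an instance of the representation of divergences by Bayes risks (Liese and Vajda, 2006).

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Part (i) is trivial if $\omega(1/(8n))=0$. Otherwise, apply Lemma \ref{lem:test}(i) to a pair with $d_m\le1/(8n)$ and $|\vt_1-\vt_2|\ge\frac23\omega(1/(8n))$.

For the other parts, we first show that for every $h\in\cD_\vt$ and $\vt'\in\Theta$ there is $h'\in\cD_{\vt'}$ with
\begin{equation}\label{eq:approx}
\int|h-h'|\,d\nu\le4L|\vt-\vt'| .
\end{equation}
Fix $x$ and put $\Delta=\int|f_\vt-f_{\vt'}|/m\,dy$. The function $\min(h,f_{\vt'}/m)$ has mass at least $1-\Delta$, and its tail integral is at most $S_{\vt'}+\Delta$. Remove its rightmost $\Delta$ units of mass, or all of it if there is less. The result $g$ has mass at least $1-2\Delta$ and tail integral at most $S_{\vt'}$.

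Let $h'=f_{\vt'}/m$ on $(0,T]$ and $h'=g$ on $(T,\infty)$, with the smallest $T\in[0,\infty]$ giving total mass one. The tail condition in \eqref{eq:D} holds for $t\le T$ because $\int_0^th'\ge F_{\vt'}(t)$, and for $t>T$ by construction. Since $g\le\min(h,h')$, we have $\int|h-h'|\,dz\le4\Delta$. Integration over $x$ gives \eqref{eq:approx}.

For (ii), let $\Theta_n\subseteq\Theta$ be an $n^{-3}$-net with at most $Kn^{3q}$ points, and let $\eps_n=(3q+2)\log n/n$. Perform the test of Lemma \ref{lem:test}(ii) for each pair in $\Theta_n$ with $d_m>\eps_n$. Let $T_n$ be the first point of $\Theta_n$ that loses no test, or a fixed point if there is none.

Suppose first that the data come from $P_{h'}$ with $h'\in\cD_{\vt'}$ and $\vt'\in\Theta_n$. With probability at least $1-Kn^{3q}e^{-n\eps_n}=1-Kn^{-2}$, the point $\vt'$ wins all its tests. Then $d_m(T_n,\vt')\le\eps_n$, so $|T_n-\vt'|\le\omega(\eps_n)$. For general $\vt$ and $P_h\in\cP_\vt$, choose the nearest $\vt'\in\Theta_n$ and $h'$ as in \eqref{eq:approx}. The laws $P_h^n$ and $P_{h'}^n$ differ by at most $2Ln^{-2}$ in total variation, which proves (ii).

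For (iii), replacing $h$ by $h'$ changes a Hellinger affinity by at most $(\int|h-h'|\,d\nu)^{1/2}$. By Lemma \ref{lem:dist}(i) and \eqref{eq:approx}, $d_m$ is therefore continuous. Compactness gives $\omega(\eps)\downarrow\omega(0)$ as $\eps\downarrow0$. The inequality in \eqref{eq:id} says that $B(1,t\mid x)<1$, so Lemma \ref{lem:dist}(iii) shows that \eqref{eq:id} holds for all distinct pairs exactly when $\omega(0)=0$. The assertion follows from (i), (ii) and the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Let $\vt_n=\vt_0+u/\sqrt n$. Write $f_0,f_n$ for the two densities and $\tau_n$ for their horizon. We claim that
\begin{equation}\label{eq:info}
\limsup_{n\to\infty}n\,d_m(\vt_0,\vt_n)\le\tfrac18\,u^T\Sigma_{t_0}u .
\end{equation}
Fix $\eps>0$ and put $t=t_0+\eps$. The function $\Delta_n(x)=\int|f_n-f_0|\,dy$ tends to zero in $H$-probability. If $t_0(x)<\infty$, then \eqref{eq:split} gives, for all $s\ge t(x)$,
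\[
B(1,s\mid x)\ge1-2\Delta_n(x)+\int_0^{t(x)}\min(w,1)f_0\,dy .
\]
The last integral is positive by the definition of $t_0$. Hence $E_n=\{x:\tau_n(x)>t(x)\}$ satisfies $H(E_n)\to0$. By \eqref{eq:sqrt}, the integrand of $d^{\,t}$ is nondecreasing in $t$, so Lemma \ref{lem:dist}(ii) yields
\[
d_m(\vt_0,\vt_n)\le d^{\,t}(\vt_0,\vt_n)+\frac12\int_{E_n\times(0,\infty)}\big(\sqrt{f_n}-\sqrt{f_0}\big)^2d\nu .
\]
The second term is $o(1/n)$ because $\sqrt n(\sqrt{f_n}-\sqrt{f_0})$ converges in $L^2(\nu)$.

Differentiability in quadratic mean passes to the law of any statistic, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988). For the statistic $X$, this gives $\E[\dot\ell\mid X]=0$. For the observation censored at $t(X)$, the score is therefore $\dot\ell$ on $\{Y\le t(X)\}$ and $-e(X)/S_{\vt_0}(t(X)\mid X)$ otherwise. Thus $n\,d^{\,t}(\vt_0,\vt_n)\to u^T\Sigma_tu/8$. The contribution of $x$ to $u^T\Sigma_tu$ is continuous in $t(x)\in[0,\infty)$ and bounded by $\E[(u^T\dot\ell)^2\mid X=x]$. Letting $\eps\downarrow0$, we obtain \eqref{eq:info} by dominated convergence.

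Part (ii) follows from Lemma \ref{lem:test}(i) with $\Sigma_{t_0}u=0$ and $|u|=2M$.

For (i), Lemmas \ref{lem:laws} and \ref{lem:dist}(i) provide $P_n\in\cP_{\vt_0}$ and $P_n'\in\cP_{\vt_n}$ with Hellinger affinity at least $1-d_m(\vt_0,\vt_n)-n^{-2}$. Under their $n$-fold products, $\sqrt n(T_n-\vt_0)$ converges in law to $\N_q(0,V)$ and $\N_q(u,V)$, respectively. The affinity is multiplicative over products, does not decrease on passing to a statistic, and is upper semicontinuous under weak convergence. By \eqref{eq:info}, the two normal laws have affinity at least $\exp(-u^T\Sigma_{t_0}u/8)$.

This bound is positive for all $u$, so $V$ is nonsingular. The affinity then equals $\exp(-u^TV^{-1}u/8)$. Hence $u^TV^{-1}u\le u^T\Sigma_{t_0}u$ for all $u$, which gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weib}]
\emph{Preliminaries.} Fix $\vt_1=(a_0,a,k)$ and put $\kappa=b/k>-1$. For each $x$ we use $v=y^ke^{a_0+a^Tx}$ as the time scale, which changes neither $d_m$ nor $d^{\,\tau}$. Then
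\[
f_1(v)=e^{-v},\qquad w=W(x)v^\kappa,\qquad W(x)=\exp\big(\eta_0-\kappa a_0+(\eta-\kappa a)^Tx\big).
\]
Let $R(v\mid x)$ be the hazard of $\vt_2$ on this scale, and let $E(v)=\exp(-\int_0^v\max(1,R))$. We have $E\le\min(S_1,S_2)$ and $\min(1,R)E\le\min(f_1,f_2)$. Hence $B^\circ(1,t)\ge1-\int_0^t|R-1|E\,dv$, and \eqref{eq:split} gives
\begin{equation}\label{eq:H1}
B(1,t\mid x)-1\ge W(x)\int_0^tv^\kappa\min(f_1,f_2)\,dv-\int_0^te^{-v}|R-1|\,dv .
\end{equation}
Differentiating in $t$ shows that the contribution of $x$ to $d^{\,t}$ is
\begin{equation}\label{eq:H2}
\frac12\int_0^t\sqrt{S_1S_2}\,(\sqrt R-1)^2dv\le\int_0^t(R-1)^2dv .
\end{equation}
If $b\le0$ and $R=e^{D(x)}$ with $|D(x)|\le1$, then $v^\kappa\min(f_1,f_2)\ge c$ on $(0,1]$. In that case \eqref{eq:H1} implies
\begin{equation}\label{eq:PH}
B(1,t\mid x)-1\ge\min(t,1)\big(cW(x)-2|D(x)|\big).
\end{equation}

\emph{Part (ii).} Here $W$ is bounded away from zero on the support of $X$. If $\vt_2$ is close to $\vt_1$ and has the same shape, \eqref{eq:PH} gives $B(1,t\mid x)>1$ for all $t\in(0,\infty]$. Equivalently, $\int_0^t\min(f_1,f_2)/m>\max(F_1,F_2)(t)$. Let $h$ equal $\min(f_1,f_2)/m$ until its mass reaches one, and zero afterwards. Then $h$ satisfies \eqref{eq:D} for both parameters, with strict tail inequalities for $0<t<\infty$. By Lemma \ref{lem:laws}, $P_h\in\cP_{\vt_1}\cap\cP_{\vt_2}$.

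\emph{Lower bounds in (iii).} Let $\vt_1$ be an interior point and $s_n=\sqrt{2\log n}$. Keep the shape fixed, and define $\vt_2$ by
\[
D(x)=\eps r_n(x^{(1)}-s_n)\qquad\text{or}\qquad D(x)=\eps r_nx^{(j)},\quad j\ge2 .
\]
The first choice moves $a_1$ by $\eps r_n$ and $a_0$ by $-\eps r_ns_n$. The second moves $a_j$ by $\eps r_n$. For $|x^{(1)}|\le s_n$ and large $n$, we have $|D(x)|\le1$ and
\[
W(x)\ge c\,e^{-\sigma x^{(1)}}=c\,r_ne^{\sigma(s_n-x^{(1)})}\ge c\,r_n(1+s_n-x^{(1)}).
\]
For a small fixed $\eps$, \eqref{eq:PH} therefore shows that $\tau(x)=0$ at these $x$. By Lemma \ref{lem:dist}(ii),
\[
d_m(\vt_1,\vt_2)\le\PP(|X^{(1)}|>s_n)=o(1/n).
\]
Since $\vt_2\to\vt_1$ and $r_n(\vt_2)/r_n(\vt_1)\to1$, Lemma \ref{lem:test}(i) gives (L).

\emph{Lower bounds in (i).} Let $T=n^{-1/(2b+k)}$ and $v_n=T^k$, so that $v_n^\kappa=r_n$ and $nr_n^2v_n=1$. For $0<\eps\le1$, define $\vt_2$ by multiplying the cumulative hazard by
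\[
\exp(\eps r_nx^{(j)})\qquad\text{or}\qquad(y/T)^{\eps r_n}.
\]
The first choice moves $a_j$ by $\eps r_n$. The second moves $k$ by $\eps r_n$ and $a_0$ by $\eps r_n\log n/(2b+k)$. In the two cases, $\log R$ equals $\eps r_nx^{(j)}$ and $\log(1+\eps r_n/k)+\eps r_n\log(y/T)$, respectively. So $R$ is nondecreasing in $v$, and
\begin{equation}\label{eq:logR}
|\log R|\le K\eps r_n\big(1+|x|+|\log(v/v_n)|\big).
\end{equation}
The constants in this step do not depend on $\eps$.

Choose $\zeta>0$ so small that $W(x)\ge c\sqrt{r_n}$ for $|x|\le\zeta\log n$. By the exponential moments, $\PP(|X|>\zeta\log n)=o(1/n)$. Now let $|x|\le\zeta\log n$ and let $n$ be large. Then \eqref{eq:logR} has three consequences:
\begin{itemize}
\item On $(0,1]$ we have $R\le2$, and hence $|R-1|\le2|\log R|$.
\item On $[v_n/2,1]$ we have $R\ge1/2$, and hence $\min(f_1,f_2)\ge c$.
\item On $[1,\infty)$ we have $|R-1|\le Kvr_n\log n$.
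\end{itemize}
For $t\ge1$, the right side of \eqref{eq:H1} is thus at least $c\sqrt{r_n}-Kr_n\log n>0$. For $t=v_ne^s\le1$ with $s\ge0$, restrict its first integral to $[t/2,t]$. This bounds it below by
\[
t\,r_n\big(cW(x)e^{\kappa s}-K(1+|x|+s)\big).
\]
Since $W(x)\ge ce^{-K|x|}$, this is positive for $s\ge K_1(1+|x|)$ with a suitable constant $K_1$. It follows that
\[
\tau(x)\le\min\big\{1,\ v_ne^{K_1(1+|x|)}\big\}.
\]
Lemma \ref{lem:dist}(ii), \eqref{eq:H2} and \eqref{eq:logR} now give
\[
d_m(\vt_1,\vt_2)\le K\eps^2r_n^2v_n\,\E\big[(1+|X|)^2e^{K_1|X|}\big]+o(1/n)\le\frac1{8n}
\]
for small $\eps$ and large $n$. Again $\vt_2\to\vt_1$ and $r_n(\vt_2)/r_n(\vt_1)\to1$, so Lemma \ref{lem:test}(i) gives (L).

\emph{Upper bounds in (i).} To prove (U), it suffices to consider an arbitrary sequence of parameters in $\Theta$ and of corresponding laws. Let $\hat T$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
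\[
t^{2b}\,\#\{i:Z_i\le t\}\le1 .
\]
Uniformly for $t\le1$,
\[
ct^k\le\PP(Y\le t)\le\PP(Z\le t)\le\PP(Y\le t)+\int\ind{y\le t}\,wf_\vt\,d\nu\le Kt^k .
\]
Put $T^*=n^{-1/(2b+k)}$, so that $n(T^*)^k\to\infty$. Apply Chebyshev's inequality to the counts at $T^*/M$ and $MT^*$, for a large constant $M$. It shows that $T^*/(2M)\le\hat T\le MT^*$ with probability tending to one.

This interval contains a bounded number of powers of two. Lemma \ref{lem:cut} applies to each of them, with $N=n$, $\mu=e^{a_0}T^k$ and $\eps=e^{\eta_0}T^b$, and both of its error terms are of order $r_n$. So the MLE from the data cut at $\hat T$ estimates $a$, $k$ and $\log\mu$ with error $O_\PP(r_n)$. Since $a_0=\log\mu-k\log T$, its error for $a_0$ is $O_\PP(r_n\log n)$.

\emph{Upper bounds in (iii).} Let $u_n=\sqrt{2\log n}-2\max_\Theta\sigma$ with $n$ large, and let $\varphi$ be the standard normal density. Discard observation $i$ unless $X_i^{(1)}\in[u_n-1,u_n]$. In that case keep it, independently, with probability $\varphi(u_n)/\varphi(X_i^{(1)})$. The number $N$ of retained observations is binomial with mean
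\[
n\varphi(u_n)\ge c\exp\big(2\max\nolimits_\Theta\sigma\cdot\sqrt{2\log n}\,\big)\ge c\,r_n^{-2}.
\]
Given $N$, they are i.i.d., their first covariate is uniform on $[u_n-1,u_n]$, and the law of $(Y,C)$ given $X$ is unchanged. Subtracting $u_n$ from the first covariate gives a vector $\tilde X$ with a fixed bounded law and nonsingular covariance.

Define $T^*$ by $(T^*)^ke^{a_0+a_1u_n}=1$. The cumulative hazard is then $(y/T^*)^ke^{a^T\tilde x}$, and the odds are $\eps^*(z/T^*)^be^{\eta^T\tilde x}$ with
\[
\eps^*=\exp(\eta_0-\kappa a_0-\sigma u_n)\le Kr_n .
\]
In particular, a retained observation is censored with probability at most $Kr_n\to0$.

Let $\hat T$ be the median of the retained $Z_i$, rounded down to a power of two. The variables $\log(Y/T^*)$ are tight, so $c\le\hat T/T^*\le K$ with probability tending to one. As before, we apply Lemma \ref{lem:cut}, conditionally on $N$, to the boundedly many possible values of $\hat T$. Here $\mu$ is of order one and $\eps=O(r_n)$. The MLE from the retained data cut at $\hat T$ therefore estimates $a$, $k$ and $\log\mu$ with error $O_\PP(r_n)$. Finally, $a_0=\log\mu-a_1u_n-k\log T$ and $|\log T|=O(u_n)$, so the error for $a_0$ is $O_\PP(r_n\sqrt{\log n})$.
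\end{proof}

\section{Proofs of lemmas and corollaries}

\begin{proof}[Proof of Lemma \ref{lem:laws}]
For a law in $\cP_\vt$ and a Borel set $A$,
\[
\E[m(X,Z)I_A(X,Z)]=\PP((X,Z)\in A,\,\delta=1)\le\int_Af_\vt\,d\nu .
\]
Since $m>0$, the pair $(X,Z)$ has a density $h\le f_\vt/m$. The tail condition follows from $Z\le Y$.

Next, let $h\in\cD_\vt$ satisfy the strictness condition. For fixed $x$, put
\[
G_0(t)=\int_0^t(1-m)h\,dz,\qquad G_1(t)=\int_0^t(f_\vt-mh)\,dz .
\]
Both functions are continuous and nondecreasing, and they have the same limit at infinity. Their difference is $G_0(t)-G_1(t)=S_\vt(t)-\int_t^\infty h$, which is positive whenever $G_0(t)>0$.

Draw $(X,Z,\delta)$ from $P_h$ and set $C=Z+\delta$. Put $Y=Z$ if $\delta=1$, and $Y=\inf\{y:G_1(y)\ge G_0(Z)\}$ if $\delta=0$. Given $X=x$ and $\delta=0$, the variable $G_0(Z)$ is uniform on $(0,G_0(\infty))$. Hence $\PP(Y\le y,\delta=0\mid X=x)=G_1(y)$, and $Y$ has conditional density $f_\vt$. On $\{\delta=0\}$ we have $G_1(Y)=G_0(Z)>G_1(Z)$, so $Y>C$. This shows $P_h\in\cP_\vt$.

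For the density assertion, let $h_0$ equal $f_\vt/m$ until its mass reaches one, and zero afterwards. Then
\[
S_\vt(t)-\int_t^\infty h_0=\min\Big\{S_\vt(t),\int_0^twf_\vt\Big\}.
\]
Every element $h$ of $\cD_\vt$ satisfies $(1-m)h\le wf_\vt$. So for all $h\in\cD_\vt$ and $0<\eps<1$, the mixture $(1-\eps)h+\eps h_0$ lies in $\cD_\vt$ and meets the strictness condition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
We use Theorem 4.1 of Huber and Strassen (1973). A \emph{2-alternating capacity} on a Polish space $\Omega$ is a monotone function $v$ on the Borel sets with $v(\emptyset)=0$, $v(\Omega)=1$ and
\[
v(A\cup A')+v(A\cap A')\le v(A)+v(A'),
\]
which is continuous along increasing sequences of sets and decreasing sequences of closed sets. The theorem states that for two such capacities there are probability measures $Q_j\le v_j$ and a version $\pi:\Omega\to[0,\infty]$ of the likelihood ratio $dQ_2/dQ_1$ with
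\begin{equation}\label{eq:HS}
Q_1(\pi>s)=v_1(\pi>s),\qquad Q_2(\pi\le s)=v_2(\pi\le s)\qquad\text{for all }s .
\end{equation}

On $\Omega=\R^p\times(0,\infty)$, define
\[
v_j(A)=\int\min_{0\le t\le\infty}\Big[\int_0^tI_A\frac{f_j}{m}\,dy+S_j(t\mid x)\Big]H(dx).
\]
Monotonicity and the values at $\emptyset$ and $\Omega$ are clear. Continuity follows from \eqref{eq:A} and $|v_j(A)-v_j(A')|\le\int_{A\triangle A'}f_j/m\,d\nu$. For fixed $x$, let $s$ and $t$ be minimizers for $A$ and $A'$, say with $s\le t$. Use $s$ for $A\cup A'$ and $t$ for $A\cap A'$. Since
\[
I_{A\cup A'}\ind{y\le s}+I_{A\cap A'}\ind{y\le t}\le I_A\ind{y\le s}+I_{A'}\ind{y\le t},
\]
the function $v_j$ is 2-alternating.

A probability measure $Q$ satisfies $Q\le v_j$ exactly when it has a $\nu$-density in $\cD_j$. Sufficiency is immediate from \eqref{eq:D}. For necessity, the choice $t=\infty$ gives $Q(A)\le\int_Af_j/m\,d\nu$. Moreover, $Q(E\times(t,\infty))\le\int_ES_j(t\mid x)H(dx)$ for all Borel sets $E$ and all $t$. With $t=0$ this shows that the first marginal is $H$, and with general $t$ it is the tail condition.

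Let $h_j^*\in\cD_j$ be the density of $Q_j$ and put $A=\{\pi>1/\lambda\}$. By \eqref{eq:HS},
\[
\int\min(h_1^*,\lambda h_2^*)\,d\nu=Q_1(A)+\lambda Q_2(A^c)=v_1(A)+\lambda v_2(A^c).
\]
For fixed $x$, let $s$ and $t$ be the minimizers in $v_1(A)$ and $v_2(A^c)$, and put $r=\min(s,t)$. The contribution of $x$ to the right side is at least
\[
\int_0^r\frac{I_Af_1+\lambda I_{A^c}f_2}{m}\,dy+\min\{S_1(r),\lambda S_2(r)\}\ge B(\lambda,r\mid x).
\]
Conversely, \eqref{eq:D} gives $\int\min(h_1,\lambda h_2)\,dz\le B(\lambda,t\mid x)$ for all $h_j\in\cD_j$ and all $t$. Therefore
\[
\int\min(h_1,\lambda h_2)\,d\nu\le\int\min_tB(\lambda,t\mid x)\,H(dx)=\int\min(h_1^*,\lambda h_2^*)\,d\nu
\]
for every $\lambda$. Integrating by means of \eqref{eq:sqrt} proves (i), with the minimum attained at $(h_1^*,h_2^*)$.

For (ii), note that $B(\lambda,t)\ge B^\circ(\lambda,t)\ge B^\circ(\lambda,\tau)$ if $t\le\tau$. If $t>\tau$, then
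\[
B(\lambda,t)\ge\min(1,\lambda)B(1,t)\ge\min(1,\lambda)\ge B^\circ(\lambda,\tau).
\]
So $\min_tB(\lambda,t)\ge B^\circ(\lambda,\tau)$, and \eqref{eq:sqrt} gives $d_m\le d^{\,\tau}$.

For (iii), if $\tau(X)=0$ almost surely, then $d_m\le d^{\,0}=0$. In the other direction, we always have $\min_tB(\lambda,t\mid x)\le\min(1,\lambda)$. If $\tau(x)>0$, this inequality is strict at $\lambda=1$ and hence for all $\lambda$ near $1$. By \eqref{eq:sqrt}, $\PP(\tau(X)>0)>0$ implies $d_m>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We keep the notation of the previous proof. The conditional law of $\delta$ is the same under $P_{h_1^*}$ and $P_{h_2^*}$, so these laws have affinity $1-d$. Their $n$-fold products have total variation distance at most $(1-(1-d)^{2n})^{1/2}\le\sqrt{2nd}$. At least one of the two events in (i) always occurs, so their probabilities under the respective products sum to at least $1-\sqrt{2nd}$. The density assertion of Lemma \ref{lem:laws} now gives (i).

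By \eqref{eq:HS}, $\pi$ is stochastically largest over $\cD_1$ at $h_1^*$ and stochastically smallest over $\cD_2$ at $h_2^*$. Hence $\int\pi^{1/2}h\,d\nu\le1-d$ for $h\in\cD_1$, and $\int\pi^{-1/2}h\,d\nu\le1-d$ for $h\in\cD_2$. Decide for $\vt_2$ if $\prod_i\pi(X_i,Z_i)>1$. By Markov's inequality, both error probabilities are at most $(1-d)^n\le e^{-nd}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Rescale time so that $T=1$. With $\xi(x,y)=(1,x,\log y)$ and $\psi=(\log(k\mu),a,k)$, the hazard is $e^{\psi^T\xi}/y$. Up to a constant, the log-likelihood of the cut data is
\[
\sum_{i=1}^N\Big[\delta_i\ind{Z_i\le1}\psi^T\xi(X_i,Z_i)-\int_0^{\min(Z_i,1)}e^{\psi^T\xi(X_i,y)}\frac{dy}{y}\Big],
\]
which is concave in $\psi$ on $\{k>0\}$.

Let $U_i$ be the gradient of the $i$th term at the true value, and let $U_i^*$ be the same expression with $(Y_i,1)$ in place of $(Z_i,\delta_i)$. Then $U_i^*$ is the score of a lifetime censored at the fixed time $1$. It has mean zero, and $\E|U_i^*|^2=\E[\ind{Y\le1}|\xi(X,Y)|^2]\le K\mu$.

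We have $U_i=U_i^*$ unless $\delta_i=0$ and $Z_i\le1$. In that case, since $|\xi(x,\cdot)|$ decreases on $(0,1]$,
\[
|U_i-U_i^*|\le|\xi(X_i,Z_i)|\,(1+\mu e^{a^TX_i}).
\]
The censored observations have subdensity
\[
(1-m)h\le wf\le\eps\mu k\,z^{k+b-1}e^{(a+\eta)^Tx}.
\]
It follows that $\E|U_i-U_i^*|\le K\eps\mu$, and hence
\[
\sum_{i=1}^NU_i=O_\PP\big(N\mu\eps+\sqrt{N\mu}\,\big).
\]

Choose $M$ so large that the law of $X$ on $\{|x|\le M\}$ is not carried by a hyperplane. On a ball of small fixed radius around the true $\psi$, the negative Hessian is bounded below, in the positive semi-definite order, by
\[
c\mu\sum_{i=1}^N\ind{Z_i>1,\,|X_i|\le M}\int_{1/2}^1\xi(X_i,y)\xi(X_i,y)^Tdy .
\]
For $|x|\le M$ and large $n$, we have $\PP(Z>1\mid X=x)\ge S(1\mid x)-K\eps\mu\ge c$. The summands are therefore bounded and i.i.d., with mean at least $c$ times the identity. With probability tending to one, the smallest eigenvalue of the negative Hessian is at least $cN\mu$ throughout the ball.

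The gradient at the center of the ball is $o_\PP(N\mu)$. By concavity, with probability tending to one there is a unique global maximizer, and it satisfies $|\hat\psi-\psi|\le K|\sum_iU_i|/(N\mu)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sim}]
The lifetime model is the submodel of \eqref{eq:weib} with $a=-k\beta$ and $a_0=k\log\Gamma(1+1/k)$. Under conditional independence, $w$ is the ratio of the censoring hazard to the lifetime hazard. It thus has the form \eqref{eq:weib} with $b=1-k$ and $\eta=k\beta-\gamma$, evaluated at the design value. There $k+b=1$ and $\sigma=\gamma_1-\beta_1=1$, so both quantities are positive on a small neighborhood.

For $k=0.7$, Theorem \ref{thm:weib}(i) applies and gives the exponent $0.3/1.3=3/13$. For $k\in\{1,1.5\}$, part (iii) applies, or part (ii) after truncation. The upper bounds pass to $\beta=-a/k$. The alternatives that change only $a_2$ stay in the submodel, and they give the lower bounds and the failure of identifiability.
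\end{proof}

\end{document}
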